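# Small Consistent Voting Classifiers are Hard to Find: Short Proofs without Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision committee classifies by adding up the votes of conjunctive rules. Nock (2002) proved that finding a smallest committee consistent with a sample is NP-hard, whether size counts literals or rules, and whichever set of two or more vote values is allowed. His proofs go through the possible signs of the votes and the possible default classes. We give short proofs in which the lower bounds never examine a vote. For the number of rules, which is the difficult case, the key point is that on a suitable sample *either one* of the two rules of a consistent committee already solves an instance of Set Splitting. All the restrictions in the original statements are kept, and weighted votes of decision trees are covered as well.

## 1. Introduction

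A vote among rules can be read by a person only if it is small. It is therefore natural to ask for the smallest vote that fits the data. Nock (2002) studied this question for decision committees (Nock & Gascuel, 1995). His main theoretical conclusion, stated as his Theorems 1, 2 and 3, is that the question is NP-hard. The three theorems concern the number of literals of a committee, the number of nodes of a vote of trees, and the number of rules of a committee.

For disjunctive normal form formulas (DNF), hardness is classical. It is NP-hard to find a shortest consistent conjunction (Haussler, 1988), and to decide whether a consistent DNF with two monomials exists (Kearns, Li, Pitt, & Valiant, 1987; Pitt & Valiant, 1988). The DNF argument uses the fact that no negative example satisfies any monomial of a consistent formula. This fails for committees, where one rule can overrule another.

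Other ways of combining monomials have also been studied. Fischer & Simon (1990) prove hardness for the exclusive-or. Blum & Singh (1990) prove it for every fixed symmetric function other than conjunction, its negation and the constants. These statements do not directly apply to a committee, which chooses its own combining function and may choose an asymmetric one such as $t_1\wedge\neg t_2$. Ghoshal & Saket (2019) prove much more: it is NP-hard even to weakly learn a two-term DNF by an arbitrary function of a constant number of halfspaces. This implies that minimizing the number of rules is hard, but the proof needs Smooth Label Cover and anti-concentration estimates.

Our aim is a proof for committees that is about as short as the classical one for DNF.

## 2. Our Contribution

We reprove Theorems 1, 2 and 3 of Nock (2002), under the same numbers. The only outside facts needed are the NP-completeness of Hitting Set and of Set Splitting. Nock's results on the ranking loss address a separate question and are not discussed here.

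The principal simplification concerns the number of rules. The original proof makes four non-triviality assumptions and establishes three lemmas. It then distinguishes cases by the default class and by the signs and relative magnitudes of the votes, until the committee is forced to be a DNF. Finally it appeals to the result for DNF. We replace all of this by two steps.

- We use three disjoint copies of the instance. On one of them, each of the two monomials is either monotone or identically false.
- On that copy, we color the elements using the first monomial alone. A monochromatic set would give a positive and a negative example that neither monomial separates.

The encoding of elements and sets as examples is that of Pitt & Valiant (1988), on which Nock also builds, and taking disjoint copies is a standard device. What we add is the coloring argument, which handles all combining functions at once. We do not know an earlier source for it, although we have compared it only with the stated results of Blum & Singh and of Fischer & Simon, and not with their proofs.

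For the number of literals, the original proof sorts the rules into six types and treats two default classes. We keep its sample, up to complementing the bits and exchanging the classes, and only count the variables that occur. We claim no novelty for this idea. It is the covering argument used for conjunctions (Haussler, 1988), feature selection (Almuallim & Dietterich, 1994; Davies & Russell, 1994) and decision trees (Hancock, Jiang, Li, & Tromp, 1996).

Section 3 gives the definitions and Section 4 the statements. The proofs are collected in Appendix A.

## 3. Decision Committees

An *observation* is a Boolean vector. A *sample* $LS$ is a finite set of observations, each labeled "+" or "−". A *monomial* $t$ is a conjunction of literals, with value $t(o)\in\{0,1\}$ on an observation $o$. It is *monotone* if it has no negative literal. The empty monomial has value 1.

Fix any set $R\subseteq\mathbb R$ with at least two elements, for instance $\mathbb R$ or $\{-1,0,+1\}$. A *decision committee* (DC) over $R$ has two parts:

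- a set of rules $(t_i,\vec v_i)$, where $t_i$ is a monomial and $\vec v_i\in R^2$ has one component per class;
- a default vector in $[0,1]^2$.

To classify $o$, add the vectors of the rules with $t_i(o)=1$ and take the class with the larger total. A tie is settled by the default vector, and at random if that vector is tied too. (If $R$ had only one element, every vote would be a tie.) A DC is *consistent* with $LS$ if it gives every example its label with certainty.

We use only two facts about this definition.

**(F1)** *Every DNF is computed by a DC with the same monomials.* Choose $a<b$ in $R$, let every monomial give $b$ to "+" and $a$ to "−", and let the default favor "−".

**(F2)** *In a consistent DC, each positive example is separated from each negative example by some monomial.* Indeed, two observations on which all the monomials agree are classified in the same way.

The committees we construct never repeat a monomial, so the results also hold if repetitions are forbidden.

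## 4. Finding a Smallest Consistent Vote is Hard

Two classes suffice in all the statements below, and $R$ is arbitrary as in Section 3.

### 4.1 Size is the Total Number of Literals

Literals are counted with multiplicity.

**Theorem 1** *Given a sample $LS$, it is NP-hard to find a consistent DC over $R$ with the fewest literals.*

**Proof:** In Appendix A. □

A *weighted vote of trees* classifies by the sign of $\sum_i w_iT_i(o)$. Here each $T_i$ is a binary decision tree with variables at its internal nodes and values $\pm1$ at its leaves. The size of the vote is the total number of nodes.

**Theorem 2** *Fix any set $W\subseteq\mathbb R$ containing a nonzero number. Given a sample $LS$, it is NP-hard to find a smallest consistent weighted vote of trees with weights in $W$.*

**Proof:** In Appendix A. □

### 4.2 Size is the Number of Rules

**Theorem 3** *Given a sample $LS$, it is NP-hard to find a consistent DC over $R$ with the fewest rules, and already to decide whether two rules suffice. This remains true when $LS$ is labeled by a monotone DNF.*

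**Proof:** In Appendix A. □

Each of the three proofs is a many-one reduction to the decision problem in which a size bound is given. The argument for Theorem 3 also extends to any fixed number of rules, if one starts from a stronger coloring result.

**Corollary 1** *Fix $k\ge2$. Unless P = NP, no polynomial-time algorithm finds a consistent DC with at most $k$ rules for every sample labeled by a two-term monotone DNF.*

**Proof:** In Appendix A. □

The corollary is not used in the three theorems, and is included only to show how far the argument reaches. Alekhnovich, Braverman, Feldman, Klivans, & Pitassi (2008) obtained its analogue for DNF hypotheses from hypergraph coloring, and Ghoshal & Saket (2019) rule out a much larger class of hypotheses.

## 5. Conclusion

The hardness of finding small decision committees does not depend on how the votes are combined. For literals, it is already hard to choose the fewest variables that separate the classes. For rules, it is already hard to choose two monomials that separate them. This is why signs, magnitudes and default classes can be left out of the proofs.

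## Appendix A

Given a finite ground set, we use one variable $x_s$ for each element $s$. For subsets $A$ and $B$ of the ground set, let $o_A$ be the observation that is 0 on $A$ and 1 elsewhere, and let $m_B=\bigwedge_{s\in B}x_s$. Then

$$m_B(o_A)=1\iff A\cap B=\emptyset. \tag{1}$$

We write $o_s$ for $o_{\{s\}}$. All the samples below can be built in polynomial time.

### Proof of Theorem 1

The following problem is NP-complete (Garey & Johnson, 1979, problem SP8).

- **Name:** Hitting Set.
- **Instance:** A finite set $S$, a nonempty family $C$ of nonempty subsets of $S$, and an integer $K$.
- **Question:** Is there a set of at most $K$ elements that meets every $E\in C$?

Let $\tau$ be the least size of a hitting set. Take $o_\emptyset$ as the only positive example, and the $o_E$ with $E\in C$ as the negative examples.

If $B$ is a hitting set of size $\tau$, then $m_B$ is consistent by (1). By (F1), there is a consistent DC with $\tau$ literals.

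Conversely, $o_\emptyset$ and $o_E$ differ only on $E$, so a consistent classifier must mention some $x_s$ with $s\in E$. The variables it mentions therefore form a hitting set, and there are at least $\tau$ of them.

The least number of literals is thus exactly $\tau$. □

### Proof of Theorem 2

Use the same sample. As just shown, a consistent vote mentions at least $\tau$ variables, so it has at least $\tau$ internal nodes. A binary tree with $i$ internal nodes has $2i+1$ nodes, so the vote has size at least $2\tau+1$.

For the matching upper bound, take one tree that tests the variables of a smallest hitting set in turn. It returns $-1$ at the first zero, and $+1$ if there is none. Give it a nonzero weight $w\in W$, and negate its leaves if $w<0$. This vote is consistent, so the least size is exactly $2\tau+1$. □

### Proof of Theorem 3

The following problem is NP-complete (Lovász, 1973; Garey & Johnson, 1979, problem SP4).

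- **Name:** Set Splitting.
- **Instance:** A finite set $S$ and a nonempty family $C$ of subsets of $S$, each with at least two elements.
- **Question:** Can $S$ be colored with two colors so that no $E\in C$ is monochromatic?

Let $(S',C')$ be the union of three disjoint copies of $(S,C)$. Over the ground set $S'$, take the $o_s$ with $s\in S'$ as positive examples, and the $o_E$ with $E\in C'$ as negative examples. These labels are given by the monotone DNF $\bigvee_{s\in S'}m_{S'\setminus\{s\}}$, which says that at most one variable is 0. We show that $(S,C)$ can be split if and only if some DC with at most two rules is consistent.

• Suppose that $(S,C)$ can be split. Color the three copies alike, and let $B_0,B_1\subseteq S'$ be the color classes. Every singleton misses one of them, and every $E\in C'$ meets both. By (1), the DNF $m_{B_0}\vee m_{B_1}$ is consistent, and (F1) gives a DC with two rules.

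• Suppose that a DC with at most two rules is consistent. Call its monomials $t_1,t_2$, using the empty monomial for any missing rule. For each $t_i$ that has a negative literal, select one such literal $\overline x_u$ and set aside the copy containing $u$. At least one copy remains, and we identify it with $(S,C)$. The selected literals are false on every $o_A$ with $A\subseteq S$. So each $t_i$ either vanishes on all these observations or is a monotone monomial $m_B$. In both cases, using (1) in the second,

$$t_i(o_E)=\min_{s\in E}\,t_i(o_s)\qquad\text{for all }E\in C. \tag{2}$$

Give each $s\in S$ the color $t_1(o_s)$. Suppose that some $E\in C$ is monochromatic, and choose $s\in E$ minimizing $t_2(o_s)$. This $s$ also minimizes $t_1(o_s)$, which is constant on $E$. By (2), both monomials take the same value on the negative example $o_E$ as on the positive example $o_s$. This contradicts (F2), so the coloring splits $(S,C)$. □

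### Proof of Corollary 1

Dinur, Regev, & Smyth (2005) prove that, for every constant $q\ge2$, it is NP-hard to color a given 2-colorable 3-uniform hypergraph with $q$ colors so that no edge is monochromatic.

Given such a hypergraph $(S,C)$, build the sample of Theorem 3 from $k+1$ copies instead of three. As before, it is labeled by a two-term monotone DNF. Suppose we are given a consistent DC with monomials $t_1,\dots,t_k$, padded with empty monomials if necessary. At most $k$ copies are set aside, so (2) holds for all $i$ on some remaining copy.

On that copy, color $s$ by $(t_1(o_s),\dots,t_{k-1}(o_s))$. In a monochromatic edge, an element minimizing $t_k(o_s)$ would attain all $k$ minima in (2), contradicting (F2). We have thus found in polynomial time a coloring with at most $q=2^{k-1}$ colors and no monochromatic edge. □
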